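\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tp}{^{\top}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Wloc}{W^{1,1}_{\mathrm{loc}}}
\newcommand{\ucvx}{u^{\mathrm{cvx}}}

\title{Limits of pointwise confidence estimation\\ for local minimizers of the $\ell^2$-regularized least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

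\begin{document}
\maketitle

\begin{abstract}
We study how far weighted-norm confidence bounds can reach in $\ell^2$-regularized non-linear least squares with a fixed design. These bounds place the prediction of a local minimizer within order $1/\sqrt n$ of its mean, provided that training does not jump between local minimizers as the responses vary. We ask whether jumps can be avoided, and prove lower bounds for \emph{every} way of choosing a local minimizer.

Consider a fully connected network of any width that has a smooth activation or at least two hidden layers. As observations accumulate on fixed inputs, either the expected fit becomes affine in the input, or, for some regression functions, the fit stays a constant distance from its mean with probability exponentially close to one. In the second case the variance, averaged over regression functions, is at least of order $n^{-1/2}$ instead of $n^{-1}$, and this order is attained. For one hidden ReLU layer we find the exact width at which the variance on the training inputs can vanish, and we show that an algorithm achieving this must converge to the infinite-width convex solution. Finally, we give a design on which no algorithm also achieves it at a test input, and we compute the limit law of the global minimizer there.
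\end{abstract}

\section{Introduction}

A confidence interval for a fitted model has to account for how much the prediction $f(x;\hat\theta)$ would change under a fresh draw of the noise. For ridge regression the answer is a weighted norm of the test input divided by $\sqrt n$. \citet{KA25} proposed to carry this over to non-linear predictors such as neural networks. They write
\[
f(x;\hat\theta)-f(x;\theta^\star)
=\underbrace{f(x;\hat\theta)-\E f(x;\hat\theta)}_{\text{point variance gap }\Delta(x)}
+\underbrace{\E f(x;\hat\theta)-f(x;\theta^\star)}_{\text{bias}}
\]
and leave the bias aside. For a local minimizer $\hat\theta$ of the regularized loss $L_\lambda$, under a tail condition on the weighted norm, they state a high-probability bound of the form
\begin{equation}\label{eq:KA}
|\Delta(x)|\lesssim\frac{\|\nabla_\theta f(x;\hat\theta)\|_{M(\hat\theta)}}{\sqrt n}+\frac1n,
\qquad M=(\nabla^2L_\lambda)^{-1}\,\widehat\Sigma\,(\nabla^2L_\lambda)^{-1},
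\end{equation}
where $\widehat\Sigma$ is the empirical second-moment matrix of $\nabla_\theta f$.

The weighted norm measures the derivative of the prediction in the responses along one family of local minimizers. It does not see a jump to another family. \citet{KKRA26} therefore add a \emph{selection assumption}, under which the fitted values are a Sobolev function of the responses, and they show by example that such an assumption is needed.

This leaves open whether a good selection exists. Global minimizers of network training problems can be discontinuous in the responses \citep{KKV99,C21,ZU22}. However, a wide network may have a great many local minimizers, and \eqref{eq:KA} lets us use any of them. One might hope that a suitable initialization, a continuation scheme or randomization would avoid the jumps. We show that for standard networks this is essentially impossible.

\paragraph{Our contributions}
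We fix the distinct inputs and $\lambda>0$, and let the number $n$ of observations grow. The algorithm may be randomized, may depend on $n$, and has no computational limit.

Our main result (Theorem~\ref{thm:main}) is a dichotomy. Either the expected fit approaches a linear space determined by the features near $\theta=0$, or the gap $\Delta$ is of constant order, with overwhelming probability, on a set of regression functions of volume at least of order $n^{-1/2}$. For two-layer networks with a smooth activation that space contains only affine functions, and for deeper networks only constants. So, for these networks, a bound like \eqref{eq:KA} can be valid and shrink uniformly only if training never learns a non-affine function. The order $n^{-1/2}$ is sharp (Proposition~\ref{prop:upper}). The proof also shows that, under Gaussian noise, the selection assumption forces exactly affine fits at every sample size (Corollary~\ref{cor:selection}).

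Next, we treat two-layer ReLU networks, which escape this dichotomy. Their variance on the training inputs can vanish if and only if the width suffices to reproduce the infinite-width problem exactly (Theorem~\ref{thm:relu}). This can take one neuron per input even when two neurons interpolate all responses.

Finally, in Section~\ref{sec:example} we show on six inputs in $\R^3$ that additional width does not help at a test input.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Definitions}
We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|z\|_M^2=z\tp Mz$, $P_A$ for the projection onto $A$, and $\vol$ for Lebesgue measure. A map is in $\Wloc$ if it and its weak Jacobian are locally integrable.

We fix an o-minimal structure on the real field and call its sets and maps \emph{definable}. There is one such structure containing all semialgebraic maps, $\exp$ and $\mathrm{erf}$ \citep{W96,S99}. Networks with ReLU, tanh, sigmoid, softplus, SiLU or GELU activations are therefore definable. We use the following facts \citep{D98}.
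\begin{itemize}
\item[(F1)] First-order formulas in definable sets give definable sets. A definable subset of $\R$ is a finite union of points and intervals, and their number is bounded within any definable family.
\item[(F2)] Given finitely many definable subsets of $\R^k$ and functions on them, there are finitely many disjoint connected open definable sets (\emph{cells}) with null complement such that each cell is inside or outside each subset and the functions are $C^2$ on the cells. A definable subset of $\R^k\times\R$ with finite fibres is, over suitable cells, a finite union of $C^2$ graphs.
\item[(F3)] A definable family of non-empty sets has a definable choice function.
\item[(F4)] For non-empty definable $A$ we have $\dim(\bar A\setminus A)<\dim A$. Under a coordinate projection, the points over which $A$ has an infinite fibre form a set of dimension at most $\dim A-1$.
\end{itemize}

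\subsection{Setting}

Each of the inputs $x_1,\dots,x_k\in\R^d$ is observed $n/k$ times with independent $\mathcal N(0,\sigma^2)$ noise. Let $\mu\in\R^k$ list the values of the regression function. The vector of average responses is
\[
Y\sim\mathcal N(\mu,s^2I_k),\qquad s=\sigma\sqrt{k/n}.
\]
Equivalently, each input is observed once and the noise level is $s$.

The predictor has a linear output layer: $f(x;\theta)=w\tp h(x;\vartheta)$ with $\theta=(w,\vartheta)$. Let $H(\vartheta)$ be the matrix with rows $h(x_i;\vartheta)\tp$. Throughout, $H$ is locally Lipschitz and definable. We call $g(\theta)=H(\vartheta)w$ the \emph{fit}. If some $H(\vartheta)$ has rank $k$, as in the overparameterized case, then every $\mu$ equals some $g(\theta^\star)$, and all our results concern a well-specified model.

The loss $L_\lambda$ is half the mean squared error plus $\frac\lambda2\|\theta\|^2$. Up to a term free of $\theta$, $kL_\lambda(\theta)$ equals $\cL(\theta;Y)$, where
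\[
\cL(\theta;y)=\tfrac12\|g(\theta)-y\|^2+\tfrac\kappa2\|\theta\|^2,\qquad\kappa=k\lambda .
\]
At a local minimizer with fit $u$ and residual $r=y-u$, stationarity in $w$ gives
\begin{equation}\label{eq:align}
\kappa w=H(\vartheta)\tp r,\qquad \kappa\|w\|^2=\ip{r,u},\qquad \|y\|^2=\|u\|^2+\|r\|^2+2\kappa\|w\|^2 .
\end{equation}

Fix any polynomial $Q$ with non-negative coefficients and $Q(t)>t/\sqrt\kappa$ for $t\ge0$. A local minimizer of $\cL(\cdot\,;y)$ is \emph{admissible} if $\|\theta\|<Q(\|y\|)$. Global minimizers are admissible. For suitable $Q$, so are local minimizers found by descent from a bounded initialization. For fully connected networks with the activations listed above, a suitable $Q$ makes \emph{all} local minimizers admissible (Appendix~\ref{app:prelim}). Let $U(y)$ be the set of fits of admissible local minimizers.

An \emph{algorithm} is any measurable function $\hat\theta$ of the $n$ responses and an independent seed that is almost surely an admissible local minimizer. We write
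\[
\hat u=g(\hat\theta),\qquad \bar u(\mu)=\E_\mu\hat u,\qquad \Delta=\hat u-\bar u(\mu)=(\Delta(x_i))_{i\le k}.
\]
Given $Y$, the law of $\hat\theta$ does not depend on $\mu$. So for a statistic $F(\hat\theta)$ of polynomial growth, differentiating the Gaussian density gives
\begin{equation}\label{eq:lip}
\Big\|\frac{d}{dt}\E_{\mu+tz}F\Big|_{t=0}\Big\|
=\frac{\|\E_\mu[(F-\E_\mu F)\ip{Y-\mu,z}]\|}{s^2}
\le\frac{\|z\|}{s}\sqrt{\E_\mu\|F-\E_\mu F\|^2}.
\end{equation}
A sequence of algorithms with $n\to\infty$ is \emph{stable} if $\sup_{\|\mu\|\le R}\E_\mu\|\Delta\|^2\to0$ for every $R$. Constants may depend on the predictor, the inputs, $\lambda$, $\sigma$ and $Q$, but never on $n$ or the algorithm.

\section{Main results}\label{sec:results}

Our first result involves two objects. One is the set of regression functions at which the fit is almost never near its mean,
\[
B_n(\ve)=\big\{\mu:\ \|\mu\|\le1/\ve,\ \ \P_\mu\{\|\Delta\|\le\ve\}\le e^{-\ve n}\big\}.
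\]
The other records what the features can express near the origin.

\begin{definition}[First-order space]
$T\subseteq\R^k$ is the orthogonal complement of the subspace $\{z:\ \|H(\vartheta)\tp z\|=o(\|\vartheta\|)\text{ as }\vartheta\to0\}$.
\end{definition}

If $H$ is differentiable at $0$, then $T$ is spanned by the columns of $H(0)$ and of its partial derivatives at $0$. The following theorem is proved in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:main}
For all $R,\eta>0$ there are $\ve>0$ and $n_0$ such that, for all $n\ge n_0$, every algorithm satisfies
\[
\text{\rm(A)}\quad\int_{\|\mu\|\le R}\dist(\bar u(\mu),T)\,d\mu\le\eta
\qquad\text{or}\qquad
\text{\rm(B)}\quad\vol B_n(\ve)\ge\frac{\ve}{\sqrt n}.
\]
\end{theorem}

Under (A), the integrated bias is at least $\int_{\|\mu\|\le R}\dist(\mu,T)\,d\mu-\eta$. Under (B), no valid bound on the point variance gap tends to zero uniformly on bounded sets, whatever its form. We now discuss consequences; their proofs are in Appendix~\ref{app:results}.

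\paragraph{Sanity check for linear least squares}
If the features are fixed, $T$ is their span. Then (A) holds with $\eta=0$, in agreement with the usual intervals for ridge regression.

\paragraph{Neural networks}
Consider a network with $K$ layers of arbitrary widths,
\begin{equation}\label{eq:net}
f(x;\theta)=W_Kh_{K-1}+b_K,\qquad h_l=a(W_lh_{l-1}+b_l),\qquad h_0=x,
\end{equation}
where the biases may be absent. If $K=2$ and $a$ is differentiable at $0$, then $h_1=a(0)+a'(0)(W_1x+b_1)+o(\|\vartheta\|)$. If $a$ is locally Lipschitz, then $\|h_{K-1}(x)-h_{K-1}(x')\|=O(\|\vartheta\|^{K-1})$. Therefore
\begin{equation}\label{eq:T}
T\subseteq\begin{cases}
\text{affine functions of }x_1,\dots,x_k,& K=2\text{ and }a\text{ is differentiable at }0,\\
\text{constant vectors},&K\ge3\text{ (including ReLU)}.
\end{cases}
\end{equation}
Thus an algorithm that avoids (B) has asymptotically at least the bias of linear regression, and for $K\ge3$ at least that of a constant predictor.

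\paragraph{Relationship to the weighted norm}
One might hope that the weighted norm becomes large on $B_n(\ve)$, so that the interval warns us of the failure. It does not.

\begin{corollary}\label{cor:norm}
Let $H$ be $C^2$ and $\ve,\zeta>0$. For all large $n$ and every algorithm satisfying {\rm(B)}, there is $\mu\in B_n(\ve)$ with
\[
\P_\mu\Big\{\nabla^2L_\lambda(\hat\theta)\text{ is invertible and }\ \tfrac1n\max_i\|\nabla_\theta f(x_i;\hat\theta)\|^2_{M(\hat\theta)}>\zeta\Big\}\le\zeta .
\]
\end{corollary}

Take any sequence of algorithms satisfying (B) for which $M(\hat\theta)$ is defined. Form the intervals \eqref{eq:KA} at $x_1,\dots,x_k$, with any constant multiplier and any vanishing remainder. Along suitable bounded $\mu_n$, their simultaneous coverage of the expected predictions tends to zero.

\paragraph{Relationship to the selection assumption}
\citet{KKRA26} assume that $\hat\theta(y)$ is a non-degenerate local minimizer, and that its fit lies in $W^{1,2}$ of the law of $Y$ with weak Jacobian $J(\nabla^2\cL)^{-1}J\tp$, where $J=Dg(\hat\theta)$. The next statement needs neither repeated inputs nor a limit in $n$.

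\begin{corollary}\label{cor:selection}
Let the noise be Gaussian and $\lambda>0$. If a selection of admissible local minimizers satisfies this assumption, then $\hat u\in T$ almost surely.
\end{corollary}

For the networks in \eqref{eq:T}, the assumption thus allows only affine fits. Those authors also consider noise with restricted support, which the corollary does not cover.

\paragraph{Tightness and connection to asymptotic normality}
Alternative (B) gives $\int_{\|\mu\|\le1/\ve}\E_\mu\|\Delta\|^2\,d\mu\ge\ve^3/(2\sqrt n)$ for large $n$, whereas a root-$n$ bound on the gap corresponds to the order $1/n$. The exponent $1/2$ is the right one.

\begin{proposition}\label{prop:upper}
Let $\hat\theta$ be a global minimizer. Then $\int_{\|\mu\|\le R}\E_\mu\|\Delta\|^2\,d\mu\le C_R/\sqrt n$ for every $R$. If some $g(\theta)$ lies outside $T$, then {\rm(A)} fails for some $R,\eta$ and all large $n$.
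\end{proposition}

So the optimal integrated variance of algorithms that learn something outside $T$ has order exactly $n^{-1/2}$. For global minimizers the bad set is thin, which explains why asymptotic normality at a fixed regular $\mu$ does not detect it.

\paragraph{Scope and explicit constants}
Theorem~\ref{thm:main} concerns exact local minimizers and a penalty centred at zero, as does \eqref{eq:KA}. Its constants come from compactness and are not explicit. For deep ReLU networks there is also an explicit worst-case bound, which allows $k=n$ and any dependence of $\lambda$ on $n$.

\begin{proposition}\label{prop:explicit}
Take \eqref{eq:net} with ReLU, no biases, $K\ge3$ and $\|x_i\|\le1$. Suppose $\P_0\{\hat\theta=0\}\ge\frac12\ge\P_{g(\theta^\star)}\{\hat\theta=0\}$ for some $\theta^\star$. Then, at $\mu=g(t\theta^\star)$ for some $t\in[0,1]$,
\[
\frac1k\E_\mu\|\Delta\|^2\ge\frac14\Big(\frac{K-2}{K}\,\lambda\Big)^{K/(K-1)}.
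\]
\end{proposition}

\subsection{Two-layer ReLU networks}

Now let $f(x;\theta)=\sum_{l=1}^mw_l(v_l\tp x)_+$. Hidden biases are included by appending $1$ to the inputs. Because of the kink at zero, $T$ contains every fit and Theorem~\ref{thm:main} says nothing.

Put $b(v)=((v\tp x_i)_+)_{i\le k}$. On the span of these vectors define the norm
\[
N(u)=\min\Big\{\sum_l|c_l|:\ u=\sum_lc_l\,b(v_l),\ \|v_l\|=1\Big\}.
\]
Let $m^\star$ be the least number of terms that attains this minimum for every $u$. Carath\'eodory's theorem, applied in a supporting hyperplane of the unit ball, gives $m^\star\le k$. The infinite-width fit is
\[
\ucvx(y)=\arg\min_u\big\{\tfrac12\|u-y\|^2+\kappa N(u)\big\}.
\]

\begin{theorem}\label{thm:relu}
For any inputs and any $\lambda>0$ the following hold.
\begin{itemize}
\item[\rm(i)] If $m\ge m^\star$, global minimizers satisfy $\P_\mu\{|\Delta(x_i)|>s\sqrt{2\ln(2/\delta)}\}\le\delta$ for all $\mu$, $i$ and $\delta\in(0,1)$.
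\item[\rm(ii)] If $m<m^\star$, there is $\ve>0$ such that, for all large $n$, every algorithm has $\sup_{\|\mu\|\le1/\ve}\E_\mu\|\Delta\|^2\ge\ve$.
\item[\rm(iii)] Every stable sequence of algorithms has $\bar u(\mu)\to\ucvx(\mu)$ for all $\mu$.
\end{itemize}
\end{theorem}

Part (i) follows from the known convex formulation \citep{B17,PE20}. The new parts are the converses (ii) and (iii), which show that suboptimal local minimizers offer no other route to stability.

The threshold can be far above the width needed to interpolate. For $k\ge3$ nearly orthonormal inputs with $x_i\tp x_j=\mathbf 1\{i=j\}-\frac1{2(k-1)}$, two neurons realize every $\mu$, and yet $m^\star=k$. Appendix~\ref{app:relu} proves this and the theorem.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first state a more general result, which we also use for ReLU networks. It says that algorithms that avoid (B) converge to a selection without jumps. Branches and cells are defined in Lemma~\ref{lem:branches} below.

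\begin{theorem}\label{thm:limit}
Consider algorithms with sample sizes $n_j\to\infty$ and expected fits $\bar u_j$.
\begin{itemize}
\item[\rm(a)] Suppose $\sqrt{n_j}\,\vol B_{n_j}(\ve_j)\to0$ for some $\ve_j\to0$. Then a subsequence of $\bar u_j$ converges a.e.\ to a map $u$ that equals a single branch on each cell. Moreover, $u\in\Wloc$ and its weak Jacobian is symmetric positive semidefinite (PSD).
\item[\rm(b)] If the sequence is stable, then {\rm(a)} applies and $u=\nabla\phi$ for a convex $C^1$ function $\phi$. Along the same subsequence, for every $y_0$ and almost every $z$, we have $\bar u_j(y_0+t_jz)\to\nabla\phi(y_0)$ whenever $0\le t_j\to0$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:main} follows. If it failed for some $R,\eta$, there would be $n_j\to\infty$ and algorithms violating both (A) and (B), the latter with $\ve_j=1/j$. The limit $u$ in (a) lies in $T$ a.e.\ by Lemma~\ref{lem:rigid} below. The maps $\bar u_j$ are uniformly bounded on balls by \eqref{eq:align}. Dominated convergence then gives (A) for large $j$ in the subsequence, a contradiction.

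\subsection{Dependence of local minimizers on the responses}

The first lemma replaces the implicit function theorem. It requires neither a differentiable loss nor isolated minimizers.

\begin{lemma}\label{lem:branches}
There are finitely many cells, whose union $\Omega$ has null complement, such that on each cell $U(y)=\{u_1(y),\dots,u_q(y)\}$ for definable $C^1$ maps $u_l$ (\emph{branches}) that are distinct at every point. Each branch has the form $u_l(y)=y-\nabla V_l(y)$, where $V_l(y)$ is the loss of a local minimizer with fit $u_l(y)$. Its Jacobian is symmetric PSD and integrable on bounded subsets of the cell.
\end{lemma}

\begin{proof}
For fixed $y$, each local minimum value is the minimum over a ball with rational centre and radius. The values at admissible local minimizers thus form a countable definable set, which is finite by (F1). By (F2), they are given on each cell by finitely many $C^2$ functions $V_l$.

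We claim that, for almost every $y$ in the cell, every admissible local minimizer $\theta$ with value $V_l(y)$ satisfies
\begin{equation}\label{eq:env}
\nabla V_l(y)=y-g(\theta),\qquad\nabla^2V_l(y)\preceq I .
\end{equation}
Otherwise the exceptional set, being definable, contains an open set. On it use (F3) to choose a violating minimizer $\theta(y)$, and a radius $\varrho(y)>0$ within which it is minimal. By (F2), both are continuous on a smaller open set. Fix $y$ there. For $y'$ near $y$ we have $\|\theta(y)-\theta(y')\|<\varrho(y')$, and so
\[
V_l(y')\le\cL(\theta(y);y'),\qquad\text{with equality at }y'=y .
\]
As a function of $y'$, the right side has Hessian $I$ and gradient $y-g(\theta(y))$ at $y$. This gives \eqref{eq:env}, a contradiction.

Refine the cells so that \eqref{eq:env} holds throughout, and so that any two maps $y-\nabla V_l$ agree everywhere or nowhere on each cell. Discard repetitions. Then $Du_l=I-\nabla^2V_l$ is symmetric PSD.

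By (F1), a line parallel to $e_i$ meets a cell in a bounded number of intervals. On each of them the $i$th coordinate of $u_l$ is non-decreasing, and $\|u_l(y)\|\le\|y\|$. By Fubini's theorem, the diagonal entries of $Du_l$ are integrable on bounded sets. Finally, $\|Du_l\|\le\operatorname{tr}Du_l$.
\end{proof}

The next lemma contains the obstruction. A selection without jumps is trapped at zero along $T^\perp$, and convexity turns this into a constraint at all other responses.

\begin{lemma}\label{lem:rigid}
Let $u\in\Wloc(\R^k;\R^k)$ have a symmetric PSD weak Jacobian, and let $u(y)\in U(y)$ a.e. Then $u=\nabla\phi$ a.e.\ for a convex function $\phi$, and $u(y)\in T$ a.e.
\end{lemma}

\begin{proof}
Mollifications of $u$ have symmetric PSD Jacobians, so they are gradients of convex functions vanishing at $0$. These functions are locally uniformly Lipschitz by \eqref{eq:align}. Take $\phi$ to be a subsequential limit.

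Fix $R>0$. We claim that there is $c>0$ such that
\begin{equation}\label{eq:gap}
\|y\|\le R,\quad p\in U(y),\quad\|p\|\le c\qquad\Longrightarrow\qquad\|p\|\le\|P_Ty\| .
\end{equation}
Let $(w,\vartheta)$ be an admissible local minimizer with fit $p$, and let $\Lambda$ be a Lipschitz constant of $H$ on the ball of radius $Q(R)$. Replacing $\vartheta$ by $(1-t)\vartheta$ changes the loss by at most
$t\|\vartheta\|(R\Lambda\|w\|-\kappa\|\vartheta\|)+O(t^2)$.
Hence $\kappa\|\vartheta\|\le R\Lambda\|w\|$. By the definition of $T$, it follows that $\|P_{T^\perp}p\|=o(\|w\|^2)$ as $w\to0$, uniformly over these minimizers. Since $\kappa\|w\|^2\le Rc$ by \eqref{eq:align}, a small $c$ ensures $R\|P_{T^\perp}p\|\le\kappa\|w\|^2$. Using \eqref{eq:align} again,
\[
\|p\|^2+\kappa\|w\|^2=\ip{y,p}\le\|P_Ty\|\,\|p\|+\kappa\|w\|^2,
\]
which proves \eqref{eq:gap}.

On the convex open set $O=\{\|y\|<R,\ \|P_Ty\|<c/2\}$, the norm $\|u\|$ therefore avoids $(c/2,c]$ a.e. Let $\chi$ be smooth, equal to $0$ on the ball of radius $c/2$ and to $1$ outside the ball of radius $c$. By the chain rule, $\chi(u)$ has zero weak gradient on $O$, so it is constant there. It vanishes near the origin because $\|u(y)\|\le\|y\|$. By \eqref{eq:gap}, $\|u(z)\|\le\|P_Tz\|$ for almost all $z\in O$.

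Convexity gives $\ip{u(y)-u(z),y-z}\ge0$ for $y,z$ outside a null set. Letting $z$ tend to a point $z_0\in T^\perp$ with $\|z_0\|<R$ yields $\ip{u(y),y-z_0}\ge0$. As $R$ is arbitrary, this holds for all $z_0\in T^\perp$. Hence $u(y)\in T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}

The expected fit is continuous in $\mu$ for every algorithm. We combine this with the finiteness of the branches through the following observation.

\begin{lemma}\label{lem:ivt}
Let $\gamma_j$ be continuous, uniformly bounded maps from $[0,1]$ to a Euclidean space. Suppose that one finite set contains all limit points of all sequences $\gamma_j(t_j)$ with $t_j\to0$. Then $(\gamma_j)$ is equicontinuous at $0$.
\end{lemma}

\begin{proof}
Otherwise, along a subsequence, $\gamma_j(0)\to p$ and $\|\gamma_j(t_j)-\gamma_j(0)\|\ge c>0$ for some $t_j\to0$. The intermediate value theorem then produces a limit point at every distance in $(0,c)$ from $p$.
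\end{proof}

\begin{proof}[Proof of part (a)]
Write $B_j=B_{n_j}(\ve_j)$ and $s_j=\sigma\sqrt{k/n_j}$. Pass to a subsequence with $\sum_j\vol(B_j)/s_j<\infty$. Let $G$ be the closure of $\{(y,p):y\in\Omega,\ p\in U(y)\}$, and put
\[
d_j(\mu)=\dist\big((\mu,\bar u_j(\mu)),\,G\big).
\]

\emph{Step 1: on almost every axis-parallel line, $d_j\to0$ locally uniformly.}
Fix $c,R>0$, and suppose $\|\mu\|\le R$ and $d_j(\mu)\ge2c$. Since $(Y,\hat u)\in G$ almost surely,
\[
\P_\mu\{\|\Delta\|\le c\}\le\P_\mu\{\|Y-\mu\|\ge c\}\le2k\exp\Big(-\frac{c^2n_j}{2k^2\sigma^2}\Big).
\]
So for large $j$ every such $\mu$ belongs to $B_j$. By \eqref{eq:align} and \eqref{eq:lip}, $d_j$ is $O(1/s_j)$-Lipschitz on bounded sets. If $d_j\ge4c$ at some point of a fixed bounded part of a line $\ell$, then $B_j\cap\ell$ has length at least $c's_j$, with $c'>0$ independent of large $j$. But Tonelli's theorem shows that this length is $o(s_j)$ for almost every $\ell$.

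\emph{Step 2: equicontinuity on lines.}
The points added in forming the closure $G$ have dimension at most $k-1$. By (F4), the set of $y$ over which $G$ has an infinite fibre has dimension at most $k-2$ (it is empty if $k=1$). Call an axis-parallel line \emph{good} if it avoids this set, satisfies Step~1, and has only finitely many points outside $\Omega$. Almost every axis-parallel line is good.

If $\mu_j\to y$ along a good line, the limit points of $\bar u_j(\mu_j)$ lie in the finite fibre of $G$ over $y$. By Lemma~\ref{lem:ivt}, the restrictions of $\bar u_j$ to a good line are equicontinuous at every point.

\emph{Step 3: one branch per cell.}
For $y$ in a cell, let $l_j(y)$ be the index of a branch nearest to $\bar u_j(y)$. Take a compact segment of a good line inside the cell. On it the branches are uniformly separated, and $\bar u_j$ is continuous and uniformly close to their union. So $l_j$ is constant on the segment for large $j$.

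Call two points equivalent if their sequences $(l_j)$ eventually agree. In an open box inside the cell, almost every pair of points is joined, by changing one coordinate at a time, through segments of good lines. By Fubini's theorem, one equivalence class has full measure in the box. Overlapping boxes share this class and the cell is connected, so the class has full measure in the cell. Pass to a subsequence on which its index is constant, for each of the finitely many cells. Then $\bar u_j\to u$ a.e., where $u$ is a single branch on each cell.

\emph{Step 4: no jumps.}
On almost every good line, $\bar u_j\to u$ almost everywhere. By Step~2, $u$ extends continuously to such a line, and it is $C^1$ there apart from finitely many points. Its derivative is locally integrable on almost every line by Lemma~\ref{lem:branches}. Thus $u$ is locally absolutely continuous on almost all axis-parallel lines, with locally integrable partial derivatives on $\R^k$. Integration by parts along the lines shows that $u\in\Wloc$ and that its weak Jacobian is the classical one, which is symmetric PSD.
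\end{proof}

\begin{proof}[Proof of part (b)]
By Chebyshev's inequality, $B_{n_j}(\ve)$ is eventually empty for each $\ve$. So (a) applies with some $\ve_j\to0$. By Lemma~\ref{lem:rigid}, $u=\nabla\phi$ on $\Omega$ for a convex $\phi$.

Fix any $y_0$. The set
\[
A=\{(t,z,p):\ t>0,\ y_0+tz\in\Omega,\ p\in U(y_0+tz)\}
\]
has dimension $k+1$. By (F4), $\bar A\cap\{t=0\}$ has dimension at most $k$, and $A_z=\{p:(0,z,p)\in\bar A\}$ is finite for almost every $z$. Fix such a $z$ and put $\gamma_j(t)=\bar u_j(y_0+tz)$.

Let $\nu_j\to0$ bound $(\E_\mu\|\Delta\|^2)^{1/2}$ for $\|\mu-y_0\|\le1$. Choose $\Lambda_j\to\infty$ so slowly that $\Lambda_j\nu_j\to0$ and $\Lambda_js_j\to0$. Given $0\le t_j\to0$, set
\begin{equation}\label{eq:shift}
t_j'=t_j+\Lambda_js_j .
\end{equation}
By \eqref{eq:lip}, $\|\gamma_j(t_j')-\gamma_j(t_j)\|\le\|z\|\Lambda_j\nu_j\to0$. Under $\mu=y_0+t_j'z$ we can write $Y=y_0+t_j'Z_j$. Then $Z_j\to z$ and $\hat u-\gamma_j(t_j')\to0$ in probability, while $(t_j',Z_j,\hat u)\in A$ almost surely. Hence every limit point of $\gamma_j(t_j)$ lies in $A_z$. By Lemma~\ref{lem:ivt}, $(\gamma_j)$ is equicontinuous at $0$.

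Let $p$ be a limit point of $\bar u_j(y_0)$. For almost every $z$ and almost every $t$ we have $\gamma_j(t)\to\nabla\phi(y_0+tz)$. By equicontinuity, these gradients tend to $p$ as $t\downarrow0$ through such $t$. So the directional derivative of $\phi$ at $y_0$ equals $\ip{p,z}$ for almost every $z$, and by continuity for all $z$. Thus $\phi$ is differentiable at $y_0$ and $p=\nabla\phi(y_0)$. A differentiable convex function is $C^1$. Since $p$ was any limit point, $\bar u_j(y_0)\to\nabla\phi(y_0)$, and equicontinuity gives the last claim.
\end{proof}

\section{An exactly solvable example}\label{sec:example}

Among the networks considered so far, only wide two-layer ReLU networks can learn non-affine functions stably on the training inputs. We now examine them at a test input in a gap of the design.

\paragraph{Data and model}
Take the $k=6$ unit vectors
\[
x_{1},x_2=\frac{e_1\pm e_3}{\sqrt2},\qquad x_3=-e_1,\qquad x_{4},x_5=\frac{e_2\pm e_3}{\sqrt2},\qquad x_6=-e_2
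\]
and the test input $x=(e_1+e_2)/\sqrt2$. The ground truth is the two-neuron network $x'\mapsto|x\tp x'|$. Its values on the design are $\mu^\star=(\frac12,\frac12,\frac1{\sqrt2},\frac12,\frac12,\frac1{\sqrt2})$, and its value at $x$ is $1$. We train a two-layer ReLU network of any width $m\ge6$. Such a network realizes every $\mu\in\R^6$.

\begin{theorem}\label{thm:example}
{\rm(a)} Let $0<\lambda_n\to\lambda\in[0,\frac16)$ and let $\hat\theta$ be any global minimizer of $L_{\lambda_n}$. Under $\mu^\star$,
\[
f(x;\hat\theta)\ \overset{d}{\longrightarrow}\ \min\{(\tan\Theta)_+,\,1-6\lambda\},\qquad\Theta\sim\mathrm{Unif}\big[-\tfrac\pi4,\tfrac\pi4\big].
\]
{\rm(b)} Fix $\lambda\in(0,\frac16)$. There is $\ve>0$ such that, for all large $n$, every algorithm has
\[
\sup_{\|\mu\|\le1/\ve}\E_\mu\big[\|\Delta\|^2+\Delta(x)^2\big]\ge\ve .
\]
\end{theorem}

\paragraph{Discussion}
The proof is in Appendix~\ref{app:example}. In (a), the prediction depends on the direction of the noise and not on its size, and the limit is the same however ties are broken. The effect survives as $\lambda_n\to0$ at any rate. The limit law then has mean $(\ln2)/\pi$ and variance $\frac2\pi-\frac12-(\frac{\ln2}{\pi})^2\approx0.088$, for a ground truth bounded by $1$ on the sphere.

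Part (b) shows that other local minimizers cannot repair this. The design is symmetric, and we make no claim about generic designs. It suffices, however, to rule out a uniformly shrinking bound that holds for all fixed designs and test inputs.

\appendix

\section{Additional related work}

\textbf{\emph{Discontinuity of global minimizers.}}
\citet{KKV99} show that best approximation by a network of fixed size has no continuous selection. The closest earlier result to ours is that of \citet{C21}. He proves that regularized training has spurious local minima and a discontinuous set of global minimizers for suitable responses and $\lambda$. The use of responses orthogonal to a Taylor expansion of the model, which underlies \eqref{eq:gap}, comes from that work. \citet{ZU22} find that deep linear networks with weight decay leave the origin by a jump. These results leave open whether some other choice of local minimizers is continuous, which is the question answered here.

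\textbf{\emph{Convexity and generic finiteness.}}
The fit of a global minimizer is a subgradient of a convex function even for non-convex penalties \citep{GN20}. Theorem~\ref{thm:limit} and Lemma~\ref{lem:rigid} obtain a convex potential for arbitrary local minimizers from a statistical hypothesis. Lemma~\ref{lem:branches} is in the spirit of \citet{DIL16}. Recovering Sobolev regularity from small averaged increments goes back to \citet{BBM01}; here the map is also random and changes with the scale.

\textbf{\emph{Convex formulations of ReLU networks.}}
That sufficient width makes the problem convex is due to \citet{B17} and \citet{PE20}, among others. \citet{WLP20} and \citet{MP23} describe its optimal and stationary points through the residual, as we do in Appendix~\ref{app:example}. The latter also show that regularization paths can be discontinuous, and study sensitivity under constraint qualifications.

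\textbf{\emph{Inference after model selection.}}
The failure of uniform inference near a selection boundary is well known \citep{LP05}, as is the contribution of jumps to degrees of freedom \citep{T15}. In our setting no model is selected explicitly, and the boundary cannot be removed by changing the algorithm.

\section{Details from Section~\ref{sec:prelim}}\label{app:prelim}

We show that all local minimizers for \eqref{eq:net} are polynomially bounded in $\|y\|$. The output layer is bounded by \eqref{eq:align}.

Suppose first that $a$ is $C^1$ and that $a'(t)$ and $a(t)-ta'(t)$ are bounded. This holds for tanh, sigmoid, softplus, SiLU and GELU. Let $z_i$ be the pre-activation of layer $l$ at $x_i$, and let $\beta_i$ be the gradient of $f(x_i;\theta)$ in $h_l$. Stationarity under scaling of $(W_l,b_l)$ and of $W_{l+1}$ gives
\[
\kappa\|(W_l,b_l)\|^2=\sum_ir_i\ip{\beta_i,a'(z_i)\odot z_i},\qquad
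\kappa\|W_{l+1}\|^2=\sum_ir_i\ip{\beta_i,a(z_i)} .
\]
Hence $\|(W_l,b_l)\|^2\le\|W_{l+1}\|^2+C\|y\|\prod_{j>l}\|W_j\|$, and downward induction on $l$ applies.

For ReLU, multiplying $(W_l,b_l)$ by $t>0$ and dividing $W_{l+1}$ by $t$ preserves $f$. Minimality at $t=1$ gives $\|(W_l,b_l)\|=\|W_{l+1}\|$.

\section{Details from Section~\ref{sec:results}}\label{app:results}

\subsection{Consequences of Theorem~\ref{thm:main} and explicit bounds}

\begin{proof}[Proof of Corollary~\ref{cor:norm}]
For $y\in\Omega$ let $S(y)=\max_l\|Du_l(y)\|$. By the implicit function theorem, an admissible local minimizer with invertible Hessian extends to a $C^1$ family of such minimizers near $y$. Their fits follow one branch, so $J(\nabla^2\cL)^{-1}J\tp=Du_l(y)$ for some $l$. Since $M=k(\nabla^2\cL)^{-1}J\tp J(\nabla^2\cL)^{-1}$,
\[
\|\nabla_\theta f(x_i;\hat\theta)\|_M^2=k\|Du_l(Y)e_i\|^2\le kS(Y)^2 .
\]
As $S$ is locally integrable, the set $\{\|y\|\le1+1/\ve:\ kS(y)^2>\zeta n\}$ has volume $o(n^{-1/2})$. Fubini's theorem and the Gaussian tail bound give
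\[
\int_{\|\mu\|\le1/\ve}\P_\mu\{kS(Y)^2>\zeta n\}\,d\mu=o(n^{-1/2}).
\]
So the set on which this probability exceeds $\zeta$ has volume $o(n^{-1/2})$. It does not depend on the algorithm, and for large $n$ it cannot contain $B_n(\ve)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:selection}]
Take $k=n$; nothing in Lemma~\ref{lem:rigid} requires distinct inputs. The Gaussian density is locally bounded below, so the fit is in $\Wloc$. Its weak Jacobian is symmetric PSD, and Lemma~\ref{lem:rigid} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
The function $\phi(y)=\max_\theta\{\ip{y,g(\theta)}-\frac12\|g(\theta)\|^2-\frac\kappa2\|\theta\|^2\}$ is finite and convex, and the fit of any global minimizer is a subgradient. Thus $\hat u=u(Y)$ almost surely, where $u=\nabla\phi$. The gradient of a convex function has locally bounded variation \citep[Section~6.3]{EG92}. Together with $\|u(y)\|\le\|y\|$, this gives
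\[
\int_{\|\mu\|\le R}\|u(\mu+z)-u(\mu)\|^2\,d\mu\le C(\|z\|+\|z\|^2)\qquad\text{for all }z .
\]
Average over $z\sim\mathcal N(0,s^2I)$. This proves the variance bound, and also that $\bar u\to u$ in $L^1$ on balls.

If $u\in T$ a.e., then $\phi$ is constant along $T^\perp$. But $g(\theta)\notin T$ implies $\phi(tP_{T^\perp}g(\theta))\to\infty$ as $t\to\infty$. So $u\notin T$ on a set of positive measure, and (A) fails as claimed.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
We use the second-order argument of \citet{CXY10}. Let $\theta\ne0$ be a local minimizer with fit $u$. The loss at $t^{1/K}\theta$ is $\frac12\|y-tu\|^2+\frac\kappa2t^{2/K}\|\theta\|^2$. Its second derivative at $t=1$ is non-negative, so
\[
\|u\|^2/k\ge\lambda(K-2)\|\theta\|^2/K^2>0 .
\]
The AM--GM inequality gives $\|u\|^2/k\le(\|\theta\|^2/K)^K$. Combining the two, $\|u\|^2/k\ge(\lambda(K-2)/K)^{K/(K-1)}$.

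By continuity in $\mu$, we have $\P_\mu\{\hat\theta=0\}=\frac12$ at some $\mu=g(t\theta^\star)$. There Cauchy--Schwarz gives $\|\E\hat u\|^2\le\frac12\E\|\hat u\|^2$. Hence $\E\|\Delta\|^2\ge\frac12\E\|\hat u\|^2$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:relu}}\label{app:relu}

Let $\cR=\{r:\ |\ip{r,b(v)}|\le\kappa\text{ for all }\|v\|=1\}$. This closed convex set has non-empty interior and support function $\kappa N$. By Moreau's decomposition, $\ucvx(y)=y-P_\cR y$, and the convex problem has value $\frac12\|y\|^2-\frac12\dist(y,\cR)^2$. Also
\[
\tfrac12\|\theta\|^2\ge\sum_l|w_l|\,\|v_l\|\ge N(g(\theta)).
\]
If $m\ge m^\star$, equality is attainable for every fit. Global minimizers then have the fit $\ucvx(Y)$, which is $1$-Lipschitz in $Y$. Gaussian concentration gives (i).

At any local minimizer, rescaling a neuron shows $|w_l|=\|v_l\|$. By \eqref{eq:align}, $\frac\kappa2\|\theta\|^2=\ip{r,u}$. Therefore
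\begin{equation}\label{eq:value}
\cL(\theta;y)=\tfrac12\|y\|^2-\tfrac12\|u\|^2,\qquad\text{and so}\qquad\|u\|\le\dist(y,\cR),
\end{equation}
with equality exactly when $\theta$ attains the value of the convex problem.

Now take a stable sequence, and let $u=\nabla\phi$ be the continuous limit given by Theorem~\ref{thm:limit}(b). By Lemma~\ref{lem:branches} and \eqref{eq:value}, $u=\nabla(\frac12\|u\|^2)$ on each cell. The continuous function $\phi-\frac12\|u\|^2$ is thus constant on each of finitely many cells with dense union, and so it is constant. Normalize it to zero. Then $\psi=\sqrt{2\phi}=\|u\|$ solves the eikonal equation
\[
\|\nabla\psi\|=1\qquad\text{outside the closed convex set }Z=\{\phi=0\}.
\]

We claim that $Z=\cR$. By \eqref{eq:value} and continuity, $\psi\le\dist(\cdot,\cR)$, so $\cR\subseteq Z$. Conversely, at $y\in Z\cap\Omega$ some local minimizer has fit $0$, and it must be $\theta=0$. Perturbing one neuron to $\sqrt t\,(\pm1,v)$ with $\|v\|=1$ changes the loss by $t(\kappa\mp\ip{y,b(v)})+O(t^2)$. Hence $y\in\cR$. Since $Z$ is convex with non-empty interior, $Z\cap\Omega$ is dense in $Z$. This proves the claim.

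Fix $y$ and $c\in(0,1)$. A minimizer of $z\mapsto\psi(z)+c\|z-y\|$ must lie in $Z$, because elsewhere a small step along $-\nabla\psi$ lowers the value. So $c\dist(y,\cR)\le\psi(y)$. Letting $c\to1$ gives $\phi=\frac12\dist(\cdot,\cR)^2$, that is, $u=\ucvx$. Every subsequence has a further subsequence with this limit, which proves (iii).

By \eqref{eq:value}, for every $y\in\Omega$ a network of width $m$ then attains the convex value. So $N(\ucvx(y))$ is attained with $m$ terms. The vectors with this property form a closed set, by compactness of the sphere. The map $\ucvx$ is continuous, and it is onto the span of the $b(v)$: it sends $p+r$ to $p$ if $r$ maximizes $\ip{\cdot,p}$ on $\cR$. As $\Omega$ is dense, $m\ge m^\star$. If (ii) failed for every $\ve=1/j$, we would obtain a stable sequence with $m<m^\star$. This proves (ii). \qed

\paragraph{A design with $m^\star=k$}
The Gram matrix $I-\frac1{2(k-1)}\mathbf 1\mathbf 1\tp$ is positive definite for $k\ge3$. So any $\mu$ has the form $\mu_i=v\tp x_i=(v\tp x_i)_+-(-v\tp x_i)_+$.

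For unit $v$ we have $\ip{\mathbf 1,b(v)}=\max_I\ip{v,\sum_{i\in I}x_i}$, and $\|\sum_{i\in I}x_i\|^2=|I|-\frac{|I|^2}{2(k-1)}$ is largest exactly when $|I|=k-1$. The maximizing unit vectors are therefore the $k$ normalized sums that omit one input. Their vectors $b(v)$ are positive multiples of $\mathbf 1-e_l$, and are linearly independent. The vector $\mathbf 1$ is a strictly positive combination of them. Pairing with $\mathbf 1$ shows that this representation attains $N(\mathbf 1)$, and that an optimal representation can use no other vectors. Hence it needs $k$ terms.

\section{Other omitted proofs}\label{app:example}

We prove Theorem~\ref{thm:example}. Here $\kappa=6\lambda$. For $q\in\R^6$ put
\[
q_A=\frac{q_1+q_2}{\sqrt2},\quad q_S=\frac{q_1-q_2}{\sqrt2},\quad q_B=\frac{q_4+q_5}{\sqrt2},\quad q_{S'}=\frac{q_4-q_5}{\sqrt2},\quad
\tau(q)=\frac{q_Sq_{S'}}{\max\{q_S^2,q_{S'}^2\}} .
\]
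For $\mu^\star$, the coordinates $A,B,3,6$ equal $1/\sqrt2$, and $S,S'$ vanish.

\begin{lemma}\label{lem:example}
Consider sequences $y\to\mu^\star$ with $y_Sy_{S'}\ne0$, and $0<\kappa\to\kappa_\infty<1$. Let $\theta$ be local minimizers with fits $u$, and put $\rho=(y-u)/\kappa$.
\begin{itemize}
\item[\rm(i)] If $\rho\to\mu^\star$, then $\dist(f(x;\theta),\{0,\,1-\kappa,\,\tau(y)\})\to0$.
\item[\rm(ii)] If the $\theta$ are global minimizers, then $f(x;\theta)-\min\{\tau(y)_+,1-\kappa\}\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\rho$ with positive entries, $\ip{\rho,b(v)}=\max_I\ip{v,v_I}$, where $v_I=\sum_{i\in I}\rho_ix_i$. The sets $I=\{1,2,4,5\}$, $\{1,2,6\}$, $\{3,4,5\}$, $\{3,6\}$ give
\begin{align*}
v_{++}&=(\rho_A,\rho_B,\rho_S+\rho_{S'}),& v_{+-}&=(\rho_A,-\rho_6,\rho_S),\\
v_{-+}&=(-\rho_3,\rho_B,\rho_{S'}),& v_{--}&=(-\rho_3,-\rho_6,0),
\end{align*}
and these satisfy
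\begin{equation}\label{eq:four}
\|v_{++}\|^2+\|v_{--}\|^2-\|v_{+-}\|^2-\|v_{-+}\|^2=2\rho_S\rho_{S'} .
\end{equation}
At $\rho=\mu^\star$ they are the unit vectors $(\pm1,\pm1,0)/\sqrt2$, and every other $v_I$ has $\|v_I\|^2\le\frac34$. To see this, note that the sums over subsets of $\{1,2,3\}$, multiplied by $\sqrt2$, are $0$, $(\pm1,0,0)$ and $(\pm\frac12,0,\pm\frac12)$, and similarly for $\{4,5,6\}$.

(i) Eventually $\rho$ has positive entries. For a non-zero neuron, \eqref{eq:align} gives $w_l=\ip{\rho,b(v_l)}\ge0$, so $w_l=\|v_l\|>0$. Let $I$ attain the maximum for $v_l$. Moving $v_l$ by $t\xi$ changes the loss by at most $t\kappa\ip{v_l-w_lv_I,\xi}+O(t^2)$. Hence $v_l=w_lv_I$ and $\|v_I\|=1$, so $I$ is one of the four sets above. Thus
\[
f(\cdot\,;\theta)=\sum_{I\in\{+,-\}^2}c_I\,(v_I\tp\cdot)_+,\qquad c_I\ge0,\qquad c_I>0\ \Rightarrow\ \|v_I\|=1 .
\]
Evaluating on the design gives
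\[
u_A=\rho_A(c_{++}+c_{+-}),\quad u_B=\rho_B(c_{++}+c_{-+}),\quad u_3=\rho_3(c_{-+}+c_{--}),\quad u_6=\rho_6(c_{+-}+c_{--}).
\]
Since $u=y-\kappa\rho$, all four brackets are $1-\kappa+o(1)$. Write $c=c_{++}$. Then $c_{--}=c+o(1)$ and $f(x;\theta)=c+o(1)$. The two remaining coordinates give
\begin{equation}\label{eq:two}
y_S=\alpha\rho_S+c\rho_{S'},\qquad y_{S'}=c\rho_S+\beta\rho_{S'},
\end{equation}
where $\alpha=\kappa+c+c_{+-}$ and $\beta=\kappa+c+c_{-+}$ both exceed $c$ and tend to $1$.

If $c_{++}c_{--}=0$, then $c=o(1)$. If $c_{+-}c_{-+}=0$, then $c=1-\kappa+o(1)$. Otherwise $\rho_S\rho_{S'}=0$ by \eqref{eq:four}, and \eqref{eq:two} gives $\tau(y)\in\{c/\alpha,c/\beta\}$. This proves (i).

(ii) Since $m\ge6\ge m^\star$, we have $u=\ucvx(y)$. So $\rho$ maximizes $\ip{\cdot,u}$ on the set $\cR_1=\cR/\kappa$, which does not depend on $\kappa$. We first show that $\rho\to\mu^\star$.

Let $v_I^\star$ denote the four unit vectors above. We have seen that $\mu^\star\in\cR_1$. Moreover,
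\[
\mu^\star=b(v^\star_{++})+b(v^\star_{--})=b(v^\star_{+-})+b(v^\star_{-+}),\qquad\|\mu^\star\|^2=2 .
\]
So $\mu^\star$ maximizes $\ip{\cdot,\mu^\star}$ on $\cR_1$, and any maximizer $\rho'$ has $\ip{\rho',b(v_I^\star)}=1$ for all four $I$. Near $v_I^\star$, the function $v\mapsto\ip{\rho',b(v)}$ is linear with gradient $\sum_{i\in I}\rho_i'x_i$. Maximality on the sphere forces this gradient to equal $v_I^\star$. These four equations give $\rho'=\mu^\star$. In particular, no non-zero vector is orthogonal to all $b(v)$. Hence the $b(v)$ span $\R^6$ and $\cR_1$ is compact.

It follows that $\ucvx(\mu^\star)=(1-\kappa)\mu^\star$. As $\ucvx$ is $1$-Lipschitz, $u\to(1-\kappa_\infty)\mu^\star$. Every limit point of $\rho$ then maximizes $\ip{\cdot,\mu^\star}$ on $\cR_1$, so $\rho\to\mu^\star$. The analysis in (i) applies, and now all $\|v_I\|\le1$. By \eqref{eq:two},
\begin{equation}\label{eq:inv}
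\beta y_S-cy_{S'}=(\alpha\beta-c^2)\rho_S,\qquad\alpha y_{S'}-cy_S=(\alpha\beta-c^2)\rho_{S'} .
\end{equation}
There are three cases.
\begin{itemize}
\item If $\rho_S\rho_{S'}=0$, then $\tau(y)=c+o(1)$ as before, and $0\le c\le1-\kappa+o(1)$.
\item If $\rho_S\rho_{S'}>0$, then \eqref{eq:four} forces $c_{+-}c_{-+}=0$, so $c=1-\kappa+o(1)$. The numbers $y_S,y_{S'},\rho_S,\rho_{S'}$ share a sign, and \eqref{eq:inv} gives $\tau(y)\ge\min\{c/\alpha,c/\beta\}=1-\kappa+o(1)$.
\item If $\rho_S\rho_{S'}<0$, then \eqref{eq:four} forces $c_{++}c_{--}=0$, so $c=o(1)$. Multiplying the identities \eqref{eq:inv} gives $(\alpha\beta+c^2)y_Sy_{S'}<c(\beta y_S^2+\alpha y_{S'}^2)$. Hence $\tau(y)_+=o(1)$.
\end{itemize}
In each case $c=\min\{\tau(y)_+,1-\kappa\}+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
(a) Under $\mu^\star$ we have $Y\to\mu^\star$ in probability, and $(Y_S,Y_{S'})$ is a centred isotropic Gaussian vector. So $\tau(Y)$ has the law of $\tan\Theta$ for every $n$. Apply Lemma~\ref{lem:example}(ii).

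(b) Suppose not. Then there is a stable sequence for which the variance of $f(x;\hat\theta)$ also tends to zero uniformly on bounded sets. Pass to a subsequence as in Theorem~\ref{thm:limit}(b), along which moreover $\E_{\mu^\star}f(x;\hat\theta)$ converges to some $p$. By Theorem~\ref{thm:relu}(iii), the limiting fit is $\ucvx$.

Almost every $z$ has the following three properties: $z_Sz_{S'}\ne0$; the conclusion of Theorem~\ref{thm:limit}(b) holds at $y_0=\mu^\star$; and $\mu^\star+tz\in\Omega$ for almost all $t$. Fix such a $z$ and put $\gamma_j(t)=\E_{\mu^\star+tz}f(x;\hat\theta)$. These functions are continuous and uniformly bounded on $[0,1]$, since $|f(x;\hat\theta)|\le\|Y\|^2/(2\kappa)$.

Given $0\le t_j\to0$, define $t_j'$ by \eqref{eq:shift}, with $\nu_j$ now bounding both standard deviations. Under $\mu^\star+t_j'z$ we have, in probability,
\[
Y\to\mu^\star,\qquad\hat u\to(1-\kappa)\mu^\star,\qquad\tau(Y)\to\tau(z),\qquad f(x;\hat\theta)-\gamma_j(t_j)\to0,
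\]
where the last limit uses \eqref{eq:lip}. By Lemma~\ref{lem:example}(i), all limit points of $\gamma_j(t_j)$ lie in $\{0,1-\kappa,\tau(z)\}$. By Lemma~\ref{lem:ivt}, $(\gamma_j)$ is equicontinuous at $0$.

Now fix $t>0$ with $\mu=\mu^\star+tz\in\Omega$. Under $\mu$, we have $\hat u\to\ucvx(\mu)$ in probability. Near $\mu$, the map $\ucvx$ is a branch separated from the others, so $\hat u=\ucvx(Y)$ with probability tending to one. On this event $\hat\theta$ is a global minimizer, by \eqref{eq:value}. Lemma~\ref{lem:example}(ii) and the vanishing variance give
\[
\limsup_j\big|\gamma_j(t)-\min\{\tau(z)_+,1-\kappa\}\big|\longrightarrow0\qquad\text{as }t\downarrow0\text{ through such }t .
\]
By equicontinuity, $p=\min\{\tau(z)_+,1-\kappa\}$ for almost every $z$. This is impossible, because the right side takes each of the values $0$ and $1-\kappa$ on a non-empty open set.
\end{proof}

\end{document}
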